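# Exact Critical Behavior of Quantum Control Landscapes at a Nondegenerate Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the quantum speed limit, order parameters that measure fluctuations among optimal control protocols become non-analytic. Whether this singularity is universal has remained open. We determine it exactly, in the limit of many time steps, for finite-dimensional systems with one bounded control whose time-optimal protocol is unique and satisfies standard nondegeneracy conditions. There are two universality classes. The equilibrium order parameter of bang-bang protocols has exponent $1/3$ if the time-optimal protocol contains a singular arc, and $1/2$ otherwise. For continuous protocols, it has a nonzero limit at the transition only in the first class. All amplitudes are explicit. In the first class, and in the absence of direct bang-bang switches, we also prove that Stochastic Descent falls out of equilibrium. Started at small infidelity with a fixed fraction of misaligned steps, and stopped just above the discretization scale, it has exponent at least $2/3$. We verify the conditions for a family of Landau–Zener problems realizing both classes, and for suitably chosen states of interacting systems with any number of qubits.

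## I. Introduction

A bounded control field needs a minimum time $T_{\rm QSL}$ to steer a quantum system to a target state. For slightly longer durations, infinitely many protocols succeed. If the values of a protocol are regarded as classical spins and the infidelity as their energy, this change becomes a phase transition, detected by an order parameter $q$ of Edwards–Anderson type. Such control landscape phase transitions have been observed numerically in few- and many-qubit systems [1–4].

Beato, Patil and Bukov [1] wrote down partition functions for the speed limit transition. They estimated them by truncating the infidelity and replacing the constraints on the protocol with Gaussian weights. They concluded that $q$ generally jumps for continuous protocols. For bang-bang protocols they found a cusp with a system-dependent exponent in $[0,1/2]$, while their Stochastic Descent (SD) simulations gave $0.7\pm0.1$. The exponent, the height of the jump and the extent of universality remained undetermined.

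Here we evaluate these partition functions without approximation.

First, for every finite-dimensional system, we reduce the limit of many time steps to a variational problem (Theorem 1).

Second, we solve that problem near any speed limit satisfying the nondegeneracy conditions (H1)–(H4) below (Theorem 2). The bang-bang exponent takes only the values $1/3$ and $1/2$. The jump occurs only if the time-optimal protocol has a singular arc. Thus the exponent is more universal than predicted in Ref. [1], and the jump is less so.

Third, under the additional assumptions of Theorem 3, we prove that the exponent measured by SD is at least $2/3$ where the equilibrium exponent is $1/3$. The partition function and the algorithm therefore describe different critical behavior.

Theorem 4 verifies (H1)–(H4) for the single-qubit model of Ref. [1] and for some interacting problems of arbitrary size.

Several tools come from earlier work. The change of frame in Sec. III is Goh's [5]. Our hypotheses are second-order sufficient conditions of the kind developed in Refs. [6–8], and the compactness argument of Lemma 2 is modeled on that literature. Theorem 1 uses standard large deviation and relative entropy methods [9,10]. Protocol entropy was studied numerically in Ref. [11], and barrier penalties are a known numerical device for smoothing bang-bang controls [12]. Mean-field exponents for bifurcations of a single optimal protocol appear in Ref. [13]. The drift of SD is a best-response flow, for which Lyapunov methods are known in monotone settings [14]. The time-optimal qubit protocols were found by Hegerfeldt [15]. To our knowledge, the critical laws in Theorems 2 and 3 are new.

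Section II defines the ensembles. Sections III and IV expand the landscape and prove a stability estimate. Sections V–VII state the theorems, which are proved in the appendices.

## II. Control landscapes and order parameters

We use the real Bloch-vector representation of the Hamiltonian $H_0+s(t)H_1$ and measure time in units of the duration $T$:
$$\dot n=T\,(A_0+s(t)A_1)\,n,\qquad n(0)=n_0,\qquad I_T[s]=\tfrac14|n_s(1)-n_*|^2 .\tag{1}$$
The matrices $A_0,A_1$ are antisymmetric. Their flows preserve a compact manifold $M$ of dimension $D\ge2$ containing $n_0$ and the target $n_*$. When $M$ is the set of pure states, $I_T$ is the infidelity.

Protocols are measurable functions $[0,1]\to[-1,1]$. They form a compact space in the metric $d(m,m')=\sup_t|\int_0^t(m-m')|$, which describes weak convergence. The optimal level set is $\mathcal Z_T=\{I_T=0\}$, and $T_{\rm QSL}$ is the smallest $T$ for which it is nonempty.

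Divide $[0,1]$ into $N$ equal steps with values $s_i$. Let $\mu$ be the uniform probability measure on $\{\pm1\}$ (*bang-bang ensemble*) or on $[-1,1]$ (*continuous ensemble*). Following Ref. [1], set
$$Z_N=\int e^{-\beta_NN I_T[s]}\,d\mu^{N}(s),\qquad q_N=\frac1N\sum_i\big(\langle s_i^2\rangle-\langle s_i\rangle^2\big),\tag{2}$$
where the brackets denote the Gibbs average. The limit $\beta_N\to\infty$ selects optimal protocols.

Let $\Lambda(h)=\log\int e^{hs}d\mu$, which equals $\log\cosh h$ or $\log(\sinh h/h)$, and let $\Lambda^*$ be its Legendre transform. Define the entropy deficit and the local variance by
$$\mathcal S[m]=\int_0^1\Lambda^*(m)\,dt,\qquad V(\Lambda'(h))=\Lambda''(h).$$
In both ensembles, $0<\Lambda''(h)\le\min(1,C/h^2)$ and $\int\Lambda''=2$. The function $V$ is even, belongs to $C^2[-1,1]$, and vanishes at $\pm1$. In the bang-bang ensemble $V(m)=1-m^2$.

Throughout, $c$ and $C$ denote positive constants that depend only on the control problem.

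## III. Expansion of the control landscape

### A. Dyson expansion in the Goh frame

Let $U_m(t,t')$ be the propagator of Eq. (1), let $B=[A_0,A_1]$, and let $\Pi$ be the orthogonal projection onto the tangent space $T_{n_*}M$. Near the target we describe the final state by
$$F(T,m)=\Pi\,(n_m(1)-n_*).$$
Its functional derivative is $\xi_m(t)=T\,\Pi U_m(1,t)A_1n_m(t)$, and $\dot\xi_m=-T^2\,\Pi U_m(1,t)Bn_m(t)$.

For two protocols $m,m'$, put
$$u(t)=\int_0^t(m-m'),\qquad \eta=u(1),\qquad \|u\|^2=\int u^2+\eta^2,\qquad |u|_1=\int|u|+|\eta|.$$
Differentiation shows that $U_m(t,t')=e^{Tu(t)A_1}W(t,t')e^{-Tu(t')A_1}$, where $W$ has the generator
$$T\big(e^{-TuA_1}A_0e^{TuA_1}+m'A_1\big)=T(A_0+m'A_1)+T^2uB+\tfrac12T^3u^2[B,A_1]+O(|u|^3).\tag{3}$$
In particular, $U_m$, $I_T[m]$ and $\xi_m\in C^1$ are locally Lipschitz in $(T,m)$.

Our first hypothesis is the following.

**(H1)** $0<T_{\rm QSL}<\infty$, and exactly one protocol $\bar s$ reaches the target in that time.

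Under (H1) we choose units with $T_{\rm QSL}=1$ and write $T=1+\theta$. By compactness, the set $\{I_T\le\iota\}$ shrinks to $\bar s$ as $\theta,\iota\to0$.

Let $U,\bar n,\xi$ refer to $(1,\bar s)$, and put $\nu=\partial_TF(1,\bar s)$. Define
$$Lu=\int\xi\,\dot u=\eta\,\xi(1)-\int u\,\dot\xi,$$
$$\begin{aligned}F_2(u)=\Pi\Big\{&\tfrac12\int u^2\,U(1,t)[B,A_1]\bar n+\iint_{t'<t}u(t)u(t')\,U(1,t)BU(t,t')B\bar n(t')\\&+\eta A_1\int u\,U(1,t)B\bar n+\tfrac12\eta^2A_1^2n_*\Big\}.\end{aligned}$$
Both extend continuously to pairs $(u,\eta)\in L^2\times\mathbb R$.

**Lemma 1.** For all protocols $m,m'$ and small $|\theta|$,
$$F(T,m)-F(T,m')=\int\xi_{m'}\dot u+F_2(u)+O\big((\|u\|_\infty+d(m',\bar s)+|\theta|)\|u\|^2\big).\tag{4}$$
If $m'=\bar s$, then also
$$F(T,m)=\theta\nu+Lu+F_2(u)+O\big(\theta^2+|\theta|\|u\|+\|u\|_\infty\|u\|^2\big),\tag{5}$$
$$\dot\xi_m(t)=\dot\xi(t)-u(t)\,\Pi U(1,t)[B,A_1]\bar n(t)+O\big(|u|_1+u(t)^2+|\theta|\big).\tag{6}$$

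*Proof.* Expand $n_m(1)=e^{T\eta A_1}W(1,0)n_0$ using the Dyson series for Eq. (3). The first-order terms give $\eta\xi_{m'}(1)-\int u\dot\xi_{m'}$. The second-order kernels differ from those of $F_2$ by $O(d(m',\bar s)+|\theta|)$. All other terms contain at least three factors of $u$ or $\eta$. This gives Eq. (4).

Equation (5) follows from $F(T,\bar s)=\theta\nu+O(\theta^2)$. For Eq. (6), expand
$$\dot\xi_m=-T^2\Pi e^{T\eta A_1}W(1,t)\,e^{-TuA_1}Be^{TuA_1}\,W(t,0)n_0$$
in the same way. ∎

### B. Nondegenerate speed limits

For a vector $p\in T_{n_*}M$, define the switching function, the Legendre–Clebsch coefficient and the second variation by
$$\phi=p\cdot\xi,\qquad R=-p\cdot U(1,t)[B,A_1]\bar n,\qquad \Omega=-p\cdot F_2 .$$
The form $\Omega$ equals $\frac12\int Ru^2$ plus a weakly continuous form of size $O(|u|_1^2)$. Also $\ddot\phi=R_0+R\bar s$, with $R_0=-p\cdot U(1,t)[B,A_0]\bar n$.

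We call the speed limit *nondegenerate* if (H1) holds and some $p$ with $p\cdot\nu=1$ has the following properties.

**(H2)** The interval $[0,1]$ splits into finitely many maximal bang and singular arcs, and $\phi(0)\phi(1)\ne0$. Inside a bang arc, $\phi\ne0$ and $\bar s=\operatorname{sgn}\phi$. On a closed singular arc, $\phi=0$, $R>0$ and $|\bar s|=|R_0/R|<1$. At each *switch* $t_i$, where two bang arcs meet, $\dot\phi(t_i)\neq0$.

**(H3)** The vectors $\xi(t)$ with $\phi(t)=0$ span $p^\perp$.

**(H4)** Call $(u,\eta)$ *critical* if $Lu=0$ and $u$ is constant on each bang arc, equal to $0$ on the first and to $\eta$ on the last. Every nonzero critical pair satisfies
$$\Omega(u)+\tfrac14\sum_i|\dot\phi(t_i)|J_i^2>0,$$
where $J_i$ is the jump of $u$ at $t_i$.

These conditions express a strict form of Pontryagin's principle, uniqueness of its multiplier, and positivity of the second variation. On singular arcs, $\bar s=-R_0/R$ is smooth.

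The problem is in the *singular class* if it has a singular arc, and in the *regular class* otherwise. The endpoints $t_j$ of singular arcs are called *junctions*. The index $i$ will label switches and $j$ junctions. We also write
$$X[m]=\int|\phi|\,|m-\bar s|=-\int\phi\,(m-\bar s).$$

## IV. Stability analysis

We assume (H1)–(H4) and show that an approximate stationary point of $\mathcal S$ on $\mathcal Z_T$ is close to every global minimizer.

For $\epsilon>0$ let $\Lambda_\epsilon(x)=\epsilon\Lambda(x/\epsilon)$. For $\epsilon=0$ set $\Lambda_0(x)=|x|$ and $\epsilon\Lambda^*=0$. Given a field $k\in C^1[0,1]$, define
$$\mathcal D[m]=\int\big[\epsilon\Lambda^*(m)-km+\Lambda_\epsilon(k)\big]\ge0 .$$
We call $m'$ *aligned* with $(\epsilon,k)$ if $\mathcal D[m']=0$. For $\epsilon>0$ this means $m'=\Lambda'(k/\epsilon)$. For $\epsilon=0$ it means $m'=\operatorname{sgn}k$ wherever $k\ne0$.

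Below, $K$ denotes a finite union of closed intervals that avoids the singular arcs and contains all switches in its interior.

**Lemma 2.** Let $m'$ be aligned with $(\epsilon,k)$, and let $m$ be any protocol.

(a) If $\epsilon$, $\|k-\phi\|_{C^1}$ and $r>0$ are small enough, depending on $K$, then
$$\int_K|m-m'|\le\mathcal D[m]/r+C_Kr.$$

(b) There is $c>0$ such that
$$\mathcal D[m]+\Omega(u)\ge c\,(\mathcal D[m]+\|u\|^2)$$
whenever $\epsilon,\|k-\phi\|_{C^1},\|u\|\le c$ and $|Lu|\le c\|u\|$.

*Proof.* For bounded $\psi$ vanishing off $K$, Fenchel's inequality gives
$$\mathcal D[m]\ge r\int\psi\dot u-\Theta(r\psi),\qquad \Theta(f)=\int\big[\Lambda_\epsilon(k+f)-\Lambda_\epsilon(k)-fm'\big].\tag{7}$$
The integrand of $\Theta$ is nonnegative.

The function $\Lambda_\epsilon''(x)$ has integral $2$ and is at most $C\epsilon/x^2$. The zeros of $\phi$ in $K$ are the simple zeros $t_i$. Taylor's formula and a change of variables near each $t_i$ therefore give, for $\psi\in C^1(K)$,
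$$\frac{\Theta(r\psi)}{r^2}=\int_0^1(1-a)\int_K\psi^2\Lambda_\epsilon''(k+ar\psi)\,dt\,da\;\longrightarrow\;\sum_i\frac{\psi(t_i)^2}{|\dot\phi(t_i)|}\tag{8}$$
as $\epsilon,r,\|k-\phi\|_{C^1}\to0$. The limit includes $\epsilon=0$, by continuity of $\Theta$ in $\epsilon$.

For (a), take $\psi=1_K\operatorname{sgn}\dot u$ and use $\Theta(r\psi)\le\Theta(r1_K)+\Theta(-r1_K)\le C_Kr^2$.

Suppose (b) fails along a sequence with $c\to0$, and put $r=\|u\|$. Since $|\Omega(u)|\le Cr^2$, we have $\mathcal D=O(r^2)$ and $\mathcal D+\Omega(u)\le o(r^2)$. Along a subsequence, $(u,\eta)/r$ converges weakly to some $(\hat u,\hat\eta)$ with $L\hat u=0$. By (a), $u/r$ has bounded variation on every $K$, so it converges strongly in $L^2(K)$.

For any $\psi\in C^1[0,1]$ vanishing near the singular arcs, Eqs. (7) and (8) give
$$\liminf\frac{\mathcal D}{r^2}\ge\hat\eta\,\psi(1)-\int\hat u\dot\psi-\sum_i\frac{\psi(t_i)^2}{|\dot\phi(t_i)|}.$$
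The left side is finite. Rescaling $\psi$ shows that the linear part vanishes whenever all $\psi(t_i)=0$. Hence $(\hat u,\hat\eta)$ is critical, and the linear part equals $\sum_iJ_i\psi(t_i)$. Optimizing over $\psi(t_i)$ gives $\liminf\mathcal D/r^2\ge\frac14\sum_i|\dot\phi(t_i)|J_i^2$.

Choose $K$ so large that $R\ge2c_0>0$ off $K$. Weak convergence, together with strong convergence on $K$, yields
$$0\ge\Omega(\hat u)+\tfrac14\sum_i|\dot\phi(t_i)|J_i^2+c_0\limsup\|u/r-\hat u\|^2 .$$
By (H4), the limit is zero and the convergence is strong. This contradicts $\|u/r\|=1$. ∎

**Lemma 3.** Let $m'\in\mathcal Z_T$ be aligned with $(\epsilon,k)$, and let $p'\in T_{n_*}M$. Suppose that $|\theta|$, $\epsilon$, $\|k-\phi\|_{C^1}$ and $|p'-p|$ are small. Define the residual $f=k-p'\cdot\xi_{m'}$, and put $\rho=|f(1)|+\|\dot f\|_{L^2}$. Then every $m\in\mathcal Z_T$ satisfies
$$c\,(\mathcal D[m]+\|u\|^2)\le\epsilon\,(\mathcal S[m]-\mathcal S[m'])+C\rho^2 .\tag{9}$$

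*Proof.* Both protocols are close to $\bar s$ and reach the target. Equation (4) therefore gives $Lu=o(\|u\|)$ and $\int(p'\cdot\xi_{m'})\dot u=\Omega(u)+o(\|u\|^2)$.

Alignment gives $\mathcal D[m]=\epsilon(\mathcal S[m]-\mathcal S[m'])-\int k\dot u$. Integration by parts gives $|\int f\dot u|\le\rho\|u\|$. Thus
$$\mathcal D[m]+\Omega(u)\le\epsilon(\mathcal S[m]-\mathcal S[m'])+\rho\|u\|+o(\|u\|^2).$$
Lemma 2(b) and Young's inequality give Eq. (9). ∎

## V. Critical behavior at the quantum speed limit

### A. The partition function

The first theorem needs none of (H1)–(H4).

**Theorem 1.** Fix $T>0$ and $\beta\in(0,\infty]$. Let $\mathcal F_\beta=\mathcal S+\beta I_T$, with $\infty\cdot0=0$, and suppose it is finite somewhere. Let $\beta_N\to\beta$ with $\beta_N=o(\sqrt N)$.

(a) We have $-N^{-1}\log Z_N\to\min\mathcal F_\beta$. If the minimizer $m$ is unique, the Gibbs measure concentrates at $m$ in the metric $d$, and $q_N\to\int V(m)$.

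(b) If $\beta<\infty$, every minimizer solves $m=\Lambda'(-\beta\,\delta I_T/\delta m)$. The minimizer is unique for almost every target $n_*\in M$.

### B. The two universality classes

For $\sigma\in(-1,1)$, define $h_\sigma$ by $\Lambda'(h_\sigma)=\sigma$, and put
$$P_\sigma(h)=\sqrt{2[\Lambda(h)-\sigma h+\Lambda^*(\sigma)]},$$
$$\mathsf q(\sigma)=\int_{h_\sigma}^\infty\Big[\Lambda''(h)-V(\sigma)\frac{1-\Lambda'(h)}{1-\sigma}\Big]\frac{dh}{P_\sigma(h)}.$$
In the bang-bang ensemble the bracket equals $(1-\tanh h)(\tanh h-\sigma)$, so $\mathsf q>0$. In that ensemble we also need
$$\mathsf e(\sigma)=\frac1{2(1-\sigma)}\int_{h_\sigma}^\infty(1-\tanh h)\,P_\sigma(h)\,dh>0 .$$
These functions do not depend on the controlled system.

At a junction $t_j$, let $\gamma_j=\pm1$ be the value of $\bar s$ on the bang side. Let $\gamma_j\sigma_j$ be its limit from the singular side, and let $R_j=R(t_j)$. Write $\lambda$ for the total length of the bang arcs, and set
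$$q_c=\int_0^1V(\bar s),\quad \mathsf Q=\sum_j\frac{\mathsf q(\sigma_j)}{\sqrt{R_j}},\quad \mathsf E=\sum_j\frac{\mathsf e(\sigma_j)}{\sqrt{R_j}},\quad \mathsf K=\sum_i\frac1{|\dot\phi(t_i)|}.$$

**Theorem 2.** Assume (H1)–(H4). For all small $\theta=T/T_{\rm QSL}-1>0$, the functional $\mathcal S$ has a unique minimizer $m_T$ on $\mathcal Z_T$. If $\beta_N\to\infty$ and $\beta_N=o(\sqrt N)$, then $q_N\to q(T)=\int V(m_T)$. In the continuous ensemble, this holds for every sequence $\beta_N\to\infty$. As $\theta\downarrow0$, $q(T)$ behaves as follows:

| | Bang-bang ensemble | Continuous ensemble |
|---|---|---|
| Singular class | $q_c+\mathsf Q\,(\theta/\mathsf E)^{1/3}+o(\theta^{1/3})$ | $q_c+\mathsf Q\,(\theta/\lambda)^{1/2}+o(\theta^{1/2})$ |
| Regular class | $\frac4\pi\sqrt{3\mathsf K\theta}+o(\theta^{1/2})$ | $2\mathsf K\theta+o(\theta)$ |

Here $q_c$ and $\mathsf Q$ are computed in the respective ensemble. The amplitudes are strictly positive, except that $\mathsf Q$ has no guaranteed sign in the continuous ensemble.

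For continuous protocols, Ref. [1] takes $\beta\to\infty$ first and finds $q=0$ below the speed limit. Theorem 2 covers this order of limits and identifies the height of the jump as $q_c$. It is positive exactly in the singular class.

The exponent $1/3$ has a simple origin. Entropy is gained by smoothing each junction over a width $\ell$, which changes $q$ by an amount of order $\ell$. Since $\phi$ vanishes quadratically at a junction, the smoothing costs a time of order $\ell^3$. At a switch, $\phi$ vanishes linearly and the cost is of order $\ell^2$.

## VI. Stochastic Descent beyond the speed limit

SD acts on bang-bang protocols. It repeatedly picks a step uniformly at random and flips it if this lowers $I_T$.

Fix tolerances $\iota_N\to0$ with $N^2\iota_N\to\infty$. We stop the algorithm when $I_T\le\iota_N$, or earlier if no flip lowers $I_T$. Let $q_N^{\rm SD}$ be the order parameter (2) of its output distribution.

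**Theorem 3.** Assume (H1)–(H4), and suppose that $\bar s$ has singular arcs and no switches. There are $\iota_0,\theta_0,C>0$ with the following property. Let $0<\theta<\theta_0$ and $0<\kappa\le1$. Start SD from any distribution on protocols with $I_T\le\iota_0$ and $X\ge\kappa$. Then the tolerance is reached with probability tending to one, and
$$\limsup_{N\to\infty}q_N^{\rm SD}\le q_c+C(\theta/\kappa)^{2/3}.$$

The condition $X\ge\kappa$ requires a positive fraction of misaligned steps on the bang arcs. Consider a uniformly random start. After $\tau_0N$ attempts, a fraction $e^{-\tau_0}$ of the steps is still unvisited. So a run that reaches $I_T\le\iota_0$ by then meets the condition, apart from an event of vanishing probability, with a $\kappa$ that depends on $\tau_0$ but not on $\theta$.

For fixed $\kappa$ and small $\theta$, the bound lies strictly below the equilibrium value of Theorem 2.

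## VII. Single-qubit and many-body systems

**Theorem 4.**

(a) Consider the qubit $\dot n=(bs\,e_x+e_z)\times n$ in physical time, with $b>0$. Let the initial and target states be the unit vectors $(x_0,0,z_0)$ and $(-x_0,0,z_0)$, with $x_0,z_0>0$. If $bx_0\ne z_0$, the speed limit is nondegenerate. It is regular for $bx_0<z_0$. For $bx_0>z_0$ it is singular, with no switches.

(b) Let $H_0$ be diagonal of any finite size, with distinct nonzero gaps $|E_{l+1}-E_l|$. Let $H_1$ be real and tridiagonal, with zero diagonal and nonzero off-diagonal entries. Then there are pure initial and target states whose speed limit is nondegenerate and singular, with no switches.

Part (b) includes the interacting Hamiltonian
$$H=J\sum_{a<a'}S_a^zS_{a'}^z+h_z\sum_aS_a^z+s(t)\,h_x\sum_aS_a^x$$
on the symmetric subspace of any number of qubits, provided $Jh_x\ne0$ and $2h_z/J\notin\mathbb Z$.

Up to reflections, the single-qubit model of Ref. [1] is case (a) with $b=\sqrt5$ and $(x_0,z_0)=(2,1)/\sqrt5$. Here $T_{\rm QSL}\approx2.511$. The singular arc has $\bar s=0$ and duration $2\arcsin(x_0-z_0/b)\approx1.535$. Both junctions have $\sigma_j=0$ and $R_j=(bT_{\rm QSL})^2$.

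Numerical quadrature gives $\mathsf q(0)\approx0.6285$ and $\mathsf e(0)\approx0.1883$ in the bang-bang ensemble, and $\mathsf q(0)\approx-0.022$ in the continuous one. With $\Delta T=T-T_{\rm QSL}$, Theorem 2 becomes
$$q_{\text{bang-bang}}\simeq0.611+0.405\,\Delta T^{1/3},\qquad q_{\text{continuous}}\simeq0.204-0.008\,\Delta T^{1/2}.$$
The Gaussian estimate of the jump in Ref. [1] was $1/3$.

## VIII. Conclusion

At a nondegenerate speed limit, the equilibrium critical behavior is decided by whether the time-optimal protocol has a singular arc. The Hamiltonian and its dimension otherwise enter the leading behavior only through explicit constants. In the setting of Theorem 3, SD does not sample this equilibrium. Its measured exponent $0.7\pm0.1$ [1] is consistent with the bound $2/3$ and far from the equilibrium value $1/3$.

Some questions remain. We have not determined the exact SD exponent, analyzed flips below the tolerance $\iota_N$, or proved that a random start reaches small infidelity. We have not verified the hypotheses for the particular two-qubit problem of Ref. [1], where numerics indicate two time-optimal protocols. Degenerate speed limits, such as those with infinitely many switches, may form further classes. Finally, we take $N\to\infty$ at fixed system size, so glassy behavior in a joint limit [3] is not excluded.

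## Appendix A: The partition function

We prove Theorem 1. Mogulskii's theorem [9, Sec. 5.1] states that step protocols drawn from $\mu^N$ satisfy a large deviation principle in the metric $d$, with speed $N$ and lower semicontinuous rate function $\mathcal S$.

*Free energy and concentration.* For a closed set $E$ and any finite $\beta'<\beta$, Varadhan's lemma gives
$$\limsup N^{-1}\log\int_Ee^{-\beta_NNI_T}d\mu^N\le-\min_E\mathcal F_{\beta'} .$$
By compactness, the right side tends to $-\min_E\mathcal F_\beta$ as $\beta'\uparrow\beta$.

Conversely, let $m$ be a minimizer. Write $\mu_x$ for the exponential tilt of $\mu$ with mean $x$, or the point mass if $x=\pm1$. Let $\mathbb Q=\bigotimes_i\mu_{m_i}$, where $m_i$ is the average of $m$ over step $i$.

Jensen's inequality bounds the relative entropy: ${\rm KL}(\mathbb Q\|\mu^N)\le N\mathcal S[m]$. Doob's inequality gives $\mathbb E_{\mathbb Q}\,d(s,m)\le C/\sqrt N$. The Gibbs variational inequality then gives
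$$-N^{-1}\log Z_N\le\mathcal S[m]+\beta_N\big(I_T[m]+C/\sqrt N\big)\to\mathcal F_\beta[m].$$
This proves the formula for the free energy, and concentration on the set of minimizers.

*Order parameter.* Suppose $m$ is unique. The Gibbs measure $\mathbb P$ has relative entropy $-\log Z_N-\beta_NN\langle I_T\rangle$, so it satisfies
$$\langle d(s,m)\rangle\to0,\qquad \limsup N^{-1}{\rm KL}(\mathbb P\|\mu^N)\le\mathcal S[m].\tag{A1}$$
We show that (A1) alone implies $q_N\to\int V(m)$.

Let $\mathbb P_i$ be the marginals, and let $\bar m_N$ be the step protocol with values $\langle s_i\rangle$. Superadditivity of relative entropy gives
$$\mathcal S[\bar m_N]+\frac1N\sum_i{\rm KL}(\mathbb P_i\|\mu_{\langle s_i\rangle})=\frac1N\sum_i{\rm KL}(\mathbb P_i\|\mu)\le\mathcal S[m]+o(1).$$
Since $\bar m_N\to m$ weakly, lower semicontinuity forces $\mathcal S[\bar m_N]\to\mathcal S[m]$, and the second term on the left tends to zero.

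The function $\Lambda^*(x)-x^2/2$ is convex, so $\limsup\int\bar m_N^2\le\int m^2$. Hence $\bar m_N\to m$ in $L^2$. Pinsker's inequality now gives $q_N=\int V(\bar m_N)+o(1)\to\int V(m)$.

*Part (b).* Since $\mathcal S$ is convex, a minimizer also minimizes $\mathcal S$ plus the linearization of $\beta I_T$. Minimizing pointwise gives the stated equation.

The value $\min\mathcal F_\beta$ is Lipschitz in $n_*\in M$, hence differentiable almost everywhere. At such a point its gradient equals $-\frac\beta2\Pi(n_m(1)-n_*)$ for every minimizer $m$. So $\Pi n_m(1)$ is the same for all minimizers.

For $Y$ in the Lie algebra generated by $A_0,A_1$, put $\mathcal J_t(Y)=n_*\cdot U_m(1,t)Yn_m(t)$. Then
$$\dot{\mathcal J}_t(Y)=T\mathcal J_t([Y,A_0+mA_1]),\qquad m=\Lambda'\big(\tfrac12\beta T\mathcal J_t(A_1)\big).$$
This is a closed smooth ordinary differential equation. Its terminal value is $\mathcal J_1(Y)=-\Pi n_m(1)\cdot Yn_*$, because $Yn_*$ is tangent to $M$. Hence $m$ is unique. ∎

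## Appendix B: Calculation of the order parameter

We prove Theorem 2 by constructing a trial protocol in $\mathcal Z_T$ and applying Lemma 3.

### 1. The junction profile

Let $H(\tau)>h_\sigma$ solve $H'=P_\sigma(H)$, so that $H''=\Lambda'(H)-\sigma$. The function $P_\sigma$ vanishes linearly at $h_\sigma$ and grows like $\sqrt h$. Thus $H$ exists on $\mathbb R$ and tends exponentially to $h_\sigma$ at $-\infty$. At $+\infty$ we have $H\sim(1-\sigma)\tau^2/2$ and $1-\Lambda'(H)=O(\tau^{-2})$.

We may therefore fix the origin of $\tau$ by requiring $H'-(1-\sigma)\tau\to0$ at $+\infty$. Put
$$G=H-h_\sigma-\tfrac12(1-\sigma)\tau_+^2 .$$
Then $G''=\Lambda'(H)-s_0$, where $s_0=\sigma$ for $\tau<0$ and $s_0=1$ for $\tau>0$. It follows that
$$\int G''=0,\qquad 0<G'\le\frac{C}{1+|\tau|},\qquad 0<G\le C\log(2+\tau_+).$$

Since $\int G''=0$, we may subtract from $V$ its chord between $\sigma$ and $1$ in the next integral. Substituting $h=H(\tau)$ gives
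$$\int\big[V(\Lambda'(H))-V(s_0)\big]d\tau=\mathsf q(\sigma).\tag{B1}$$

In the bang-bang ensemble, $G'$ decays exponentially at both ends. Integration by parts gives
$$\frac{1-\sigma}2\int_0^\infty\tau^2(1-\tanh H)\,d\tau+\frac12\int G'^2=\frac12\int\big[H'^2-(1-\sigma)^2\tau_+^2\big]=\mathsf e(\sigma).\tag{B2}$$
For the last equality, note that $(1-\sigma)^3\tau^3/3=\int_{-\infty}^\tau H'^2H''+o(1)$ as $\tau\to\infty$.

### 2. The trial protocol

Choose smooth cutoffs $\chi_j$ with small disjoint supports, equal to $1$ near the junctions. Choose a smooth $\tilde h$ that satisfies $\Lambda'(\tilde h)=\bar s$ on the singular arcs and vanishes outside a small neighborhood of them.

For small $\epsilon>0$, let $\tau_j(t)=\pm(t-t_j)\sqrt{R_j/\epsilon}$, with the sign chosen to make it positive on the bang side. Let $G_j$ be the profile for $\sigma_j$. Define
$$h^0=\frac\phi\epsilon+\tilde h+\sum_j\gamma_j\chi_jG_j(\tau_j),\qquad m^0=\Lambda'(h^0),\qquad w=\sum_j\frac\epsilon{R_j}\gamma_j\chi_j\frac{d}{dt}G_j(\tau_j).$$
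Near $t_j$ we have $|w|\le C\sqrt\epsilon/(1+|\tau_j|)$. In the regular class, $h^0=\phi/\epsilon$ and $w=0$.

Set $\delta=\epsilon^{3/2}$ for the regular class in the bang-bang ensemble, and $\delta=\epsilon\log(1/\epsilon)$ in the other three cases. We claim that $u^0(t)=\int_0^t(m^0-\bar s)$ satisfies
$$\|u^0-w\|_\infty=O(\epsilon\log(1/\epsilon)),\qquad \|u^0-w\|=O(\delta).\tag{B3}$$

To prove this, we bound $|m^0-\bar s-\dot w|$ region by region.

- On the bang side of a junction, where $\chi_j=1$, the equation $\ddot\phi=R_0+R\bar s$ gives $\gamma_j\phi=\frac12R_j(1-\sigma_j)(t-t_j)^2+O(|t-t_j|^3)$. Hence $\gamma_jh^0=H(\tau_j)+O(\sqrt\epsilon(\tau_j+\tau_j^3))$. Both $\gamma_jh^0$ and $H$ exceed $c\tau_j^2-C$, so the decay of $\Lambda''$ gives the bound $C\sqrt\epsilon/(1+\tau_j)$.
- On the singular side, where $\chi_j=1$, the bound is $C|t-t_j|G_j(\tau_j)$.
- Near a switch, it is $C\min(1,\epsilon/|t-t_i|)$.
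- Elsewhere, it is $C\epsilon$.

Integration proves the first estimate in (B3), and the second in three of the four cases.

In the remaining case, $m^0=\tanh(\phi/\epsilon)$. Replacing $\phi$ by its linearization near each switch changes $m^0$ by $O(\epsilon^2)$ in $L^1$, and makes $m^0-\bar s$ odd about that switch. Thus $|u^0|\le C\epsilon^2+C\epsilon\sum_ie^{-c|t-t_i|/\epsilon}$, which completes (B3).

Equation (5) now gives $F(1,m^0)=O(\delta)$. We remove this error as follows. By (H3), we can choose $D-1$ times at which the vectors $\xi$ form a basis of $p^\perp$, each time being a switch or an interior point of a singular arc. Take narrow nonnegative smooth bumps $\psi_l$ equal to $1$ at these times. Add $a_l\psi_l$ to $h^0$ for a singular time, and $a_l\psi_l/\epsilon$ for a switch. Call the resulting field $h$.

Consider the map $(a,\theta)\mapsto F(1+\theta,\Lambda'(h))$. As $(\epsilon,a,\theta)\to0$, its derivative in $\theta$ tends to $\nu$. Its derivative in $a_l$ tends to $\int\xi\psi_l\Lambda''(\tilde h)$ for a singular time, and to $2\xi(t_i)/|\dot\phi(t_i)|$ for a switch. These limits form a basis of $T_{n_*}M$.

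The contraction mapping theorem therefore gives a zero $(a(\epsilon),\theta(\epsilon))=O(\delta)$ that is continuous in $\epsilon$. We obtain
$$m_\epsilon=\Lambda'(k/\epsilon)\in\mathcal Z_{1+\theta(\epsilon)},\qquad k=\epsilon h\to\phi\ \text{ in }C^1 .$$
Since $\|m_\epsilon-m^0\|_{L^1}\le C|a|$, the primitive $u_\epsilon$ of $m_\epsilon-\bar s$ also satisfies (B3). In particular, $|u_\epsilon|_1=O(\delta)$.

By construction, $\dot k=\dot\phi+Rw+O(\delta)$. By Eq. (6), $p\cdot\dot\xi_{m_\epsilon}=\dot\phi+Ru_\epsilon+O(\delta)$. At the endpoint, $k(1)-p\cdot\xi_{m_\epsilon}(1)=-\theta\phi(1)$. Hence the residual in Lemma 3, with $p'=p$, satisfies
$$\rho=O(\delta).\tag{B4}$$

### 3. Duration and variance of the trial protocol

Projecting Eq. (5) onto $p$ gives
$$\theta\,(1+o(1))=X[m_\epsilon]+\tfrac12\int Rw^2+o(\|w\|^2)+O(\delta^2).$$

The correction affects $X$ only through the bumps at switches. There $|\phi|\le|k|+C|a|$, so
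$$|\partial_aX|\le C\int\frac{(|k|+|a|)\,\epsilon}{\epsilon^2+k^2}\,dt=O(\epsilon\log(1/\epsilon)).$$
Thus $X[m_\epsilon]=X[m^0]+O(\delta\epsilon\log(1/\epsilon))$. This error is negligible in each of the following cases.

- In the continuous ensemble, $\Lambda'(h)=1-1/h+O(e^{-2h})$. So $|\phi||m^0-\bar s|/\epsilon$ is bounded and tends to $1$ inside the bang arcs. Since $\|w\|^2=O(\epsilon^{3/2})$, we get $\theta\sim\lambda\epsilon$. In the regular class $\lambda=1$.
- In the bang-bang ensemble and singular class, the switches contribute $O(\epsilon^2)$. Dominated convergence in the variables $\tau_j$, with (B2), gives $\theta\sim\mathsf E\,\epsilon^{3/2}$.
- In the bang-bang ensemble and regular class, $\int_0^\infty x(1-\tanh x)\,dx=\pi^2/24$ gives $\theta\sim\pi^2\mathsf K\epsilon^2/12$.

By continuity, every small $\theta>0$ equals $\theta(\epsilon)$ for some small $\epsilon$.

Near a junction, $|m^0-\bar s|\le C/(1+\tau_j^2)$. The other regions and the correction change $\int V$ by $O(\epsilon\log(1/\epsilon))$. In the singular class we can therefore use dominated convergence and (B1). In the regular class we use the change of variables from Eq. (8). The result is
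$$\int V(m_\epsilon)=\begin{cases}q_c+(\mathsf Q+o(1))\sqrt\epsilon&\text{(singular class)},\\ (2\mathsf K+o(1))\,\epsilon&\text{(regular class)}.\end{cases}\tag{B5}$$
Eliminating $\epsilon$ gives the table of Theorem 2 for the trial protocol.

### 4. Uniqueness of the minimizer

Take minimizers of $\mathcal F_\beta$ and let $\beta\to\infty$. Since $\mathcal S[m_\epsilon]<\infty$, a subsequence converges to a minimizer $m_T$ of $\mathcal S$ on $\mathcal Z_T$.

Near the target, $I_T$ is a smooth function of $F$. By Theorem 1(b), each member $m$ of the subsequence with $\beta$ large is therefore aligned with some $(\epsilon',p'\cdot\xi_m)$, which we normalize by $\epsilon'+|p'|=1$. Alignment is preserved when $\epsilon'$ converges, the fields converge uniformly, and the protocols converge weakly. Hence $m_T$ is aligned with a pair of the same form.

Now let $\theta\downarrow0$. Any limit $(\epsilon'',p'')$ of these multipliers makes $\bar s$ aligned with $(\epsilon'',p''\cdot\xi)$. Because $\bar s$ has bang arcs, $\epsilon''=0$. Then $p''\cdot\xi$ vanishes on the singular arcs and at the switches. By (H3) and the sign of $\bar s$, the vector $p''$ is a positive multiple of $p$.

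After rescaling, $m_T$ is thus aligned with $(\epsilon',k')$, where $k'=p'\cdot\xi_{m_T}$, $p'\to p$ and $\epsilon'\to0$. Lemma 3 applies with $\rho=0$.

If $\epsilon'=0$, it gives $\mathcal Z_T=\{m_T\}$. This is impossible, because then $|m_T|=1$ near $t=0$, while $|m_\epsilon|<1$. So $\epsilon'>0$ and $\|m_T\|_\infty<1$. Equation (9) shows that $m_T$ is the only minimizer.

### 5. Comparison with the trial protocol

Apply Lemma 3 with $m'=m_\epsilon$ and $m=m_T$. Since $\mathcal S[m_T]\le\mathcal S[m_\epsilon]$, Eq. (B4) gives $\mathcal D[m_T]+\|u\|^2=O(\delta^2)$. The bound $(\Lambda^*)''\ge1$, and Lemma 2(a) with $r=\delta$, then give
$$\|m_T-m_\epsilon\|_{L^2}^2=O(\delta^2/\epsilon),\qquad \int_K|m_T-m_\epsilon|=O(\delta).$$

*Singular class.* Take a smooth cutoff $\chi$ equal to $1$ near the singular arcs and $0$ near the switches. On its support, $\|\dot m_\epsilon\|_{L^2}=O(\epsilon^{-1/4})$. A Taylor expansion and an integration by parts give
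$$\int[V(m_T)-V(m_\epsilon)]=\int\chi V'(m_\epsilon)\dot u+O(\delta+\delta^2/\epsilon)=O(\epsilon^{-1/4}\delta)=o(\sqrt\epsilon).$$

*Regular class, bang-bang ensemble.* Take $K=[0,1]$. The difference is $O(\delta)=o(\epsilon)$.

*Regular class, continuous ensemble.* We have $m_T=\Lambda'(k'/\epsilon')$ with $k'\to\phi$ in $C^1$, so $\int V(m_T)\sim2\mathsf K\epsilon'$. It remains to compare $\epsilon'$ with $\epsilon$.

On a fixed interval inside a bang arc, use $\Lambda(h)=|h|-\log|2h|+o(1)$. The integrand of $\mathcal D[m_T]/\epsilon$ there is
$$x-1-\log x+o(1+x),\qquad x=\frac{k\epsilon'}{k'\epsilon}=\frac{\epsilon'}{\epsilon}(1+o(1)).$$
Since $\mathcal D[m_T]/\epsilon\to0$, we get $\epsilon'/\epsilon\to1$.

Thus (B5) holds for $m_T$ in all four cases. Theorem 1 gives the convergence of $q_N$ when $\beta_N=o(\sqrt N)$.

### 6. Arbitrarily fast cooling in the continuous ensemble

Fix a small $\theta>0$, let $\beta_N\to\infty$, and put $\mathcal V_N=(\beta_NN)^{-D/2}$. By (H3) and $\phi(0)\ne0$, there are $D$ times at which the vectors $\xi$ form a basis. Fix a small neighborhood $\mathcal U$ of $\bar s$ in which $\xi_s$ stays close to $\xi$. Outside $\mathcal U$ we have $I_T\ge c$.

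*Lower bound on $Z_N$.* Let $\psi_1,\dots,\psi_D$ be indicators of short disjoint intervals around these times, rounded to the grid. For small $\alpha>0$, let $E_N$ be the set of step protocols with $|s_i|\le1-\alpha$ and $d(s,m_T)<\alpha^2$.

For $s\in E_N$, the map $a\mapsto F(T,s+a\cdot\psi)$ on $[-\alpha,\alpha]^D$ has Jacobian close to a fixed invertible matrix. It therefore vanishes at some $a=O(\alpha^2)$. So the integral of $e^{-\beta_NNI_T}$ over $a$ is at least $c\mathcal V_N$ for large $N$. Translation invariance of Lebesgue measure and the large deviation lower bound give
$$Z_N\ge c\,\mathcal V_N\,\mu^N(E_N)\ge\mathcal V_N(1-\alpha)^Ne^{-N\mathcal S[m_T/(1-\alpha)]-o(N)}.$$
Letting $\alpha\to0$ yields $Z_N\ge\mathcal V_Ne^{-N\mathcal S[m_T]-o(N)}$.

*Upper bound on the density.* Fix all steps except the $D$ that contain the chosen times. If this family of protocols meets $\mathcal U$, then $NF$ has Jacobian close to a fixed invertible matrix in these $D$ variables. Since $I_T\ge|F|^2/4$, a change of variables gives
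$$\int e^{-\beta_NNI_T/2}\,d\mu^D\le CN^D\mathcal V_N.$$
If the family misses $\mathcal U$, the same bound follows from $I_T\ge c$.

Now resample these $D$ steps independently from $\mu$, which changes $q_N$ by $O(1/N)$. The resulting measure has density at most
$$\exp\big\{N\mathcal S[m_T]+o(N)-\tfrac12\beta_NN(I_T-C/N)_+\big\}$$
with respect to $\mu^N$. This bounds its relative entropy, and the large deviation upper bound shows that it concentrates at $m_T$. It therefore satisfies (A1), and $q_N\to\int V(m_T)$. ∎

## Appendix C: Stochastic Descent

We prove Theorem 3. SD never increases $I_T$. For small $\iota_0$ and $\theta_0$, the protocol $s$ therefore stays as close to $\bar s$ as we wish. Put
$$u(t)=\int_0^t(s-\bar s),\quad r=\|u\|+\theta,\quad \mathcal E=\theta r+\|u\|_\infty r^2,\quad \Phi=|p|\,|n_s(1)-n_*|.$$
Note that $|F|+X\le Cr$ and $r^3\le C\mathcal E$.

Let $\hat p=-|p|F/|F|$ and $\alpha=|\hat p-p|$. Near $n_*$, the manifold $M$ is a graph over its tangent space. Hence
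$$\Phi=|p||F|+O(r^3),\qquad k_s:=-\delta\Phi/\delta s=\hat p\cdot\xi_s+O(r^2).$$

### 1. Drifts

Let $\tau$ be the number of attempts divided by $N$. Let $s^+(t)$ be the value that the step containing $t$ would take after an attempted flip.

Before stopping, $N\Phi$ tends to infinity uniformly. A flip therefore changes $\Phi$ by its linearization plus $O(N^{-2}/\Phi)=o(1/N)$. Since SD accepts exactly the flips that lower $\Phi$, we have $k_ss^+=|k_s|+o(1)$.

For the functionals below, the drift per unit $\tau$ is the functional derivative integrated against $s^+-s$. We denote it by $\partial_\tau$ and omit terms that vanish uniformly as $N\to\infty$. Define
$$\Gamma_1=\int(|k_s|-k_s\bar s)\ge0,\qquad \Gamma_2=X[s^+]\ge0 .$$
Then
$$\partial_\tau X=\Gamma_2-X,\qquad \partial_\tau\Phi=-\Gamma_1+\int k_s\dot u .\tag{C1}$$

Equation (6) and $\xi_s(1)=\xi(1)+O(r)$ give $k_s=\hat p\cdot\xi+O(r)$ uniformly in $t$. Also
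$$\int\big(|\hat p\cdot\xi|-\bar s\,\hat p\cdot\xi\big)\ge c\alpha.$$
Near $\hat p=p$, this follows from the singular arcs, on which $\xi$ spans $p^\perp$ because there are no switches. Elsewhere on the sphere $|\hat p|=|p|$, the integral is continuous and positive. Therefore
$$\alpha\le C(\Gamma_1+r).\tag{C2}$$

Equation (4), with $m=\bar s$ and $m'=s$, gives $\int\xi_s\dot u=F-\theta\nu+F_2(u)+O(\mathcal E)$. Consequently,
$$\int k_s\dot u=-\Phi-\theta-\Omega(u)+O\big(\alpha(\theta+r^2)+\mathcal E\big).$$
Using (C2) to absorb the term containing $\alpha$, we obtain
$$\partial_\tau\Phi\le-\tfrac12\Gamma_1-\Phi-\theta-\Omega(u)+C\mathcal E.\tag{C3}$$

### 2. A Lyapunov function

Let $g=|p||F|+p\cdot F=|F|\alpha^2/(2|p|)$. By (C2), $0\le g\le Cr\Gamma_1+Cr^3$. Equation (5) gives
$$\mathcal L_0:=\Phi+\theta-X=g+\Omega(u)+O(\mathcal E).$$
Combining this with (C1) and (C3), we find
$$\partial_\tau\mathcal L_0\le-\Gamma_2-2\mathcal L_0+C\mathcal E.\tag{C4}$$

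We next need the coercivity estimate
$$\Omega(u)+C(X^2+|Lu|^2)\ge c\|u\|^2.$$
If it failed, there would be a sequence with $X,|Lu|=o(\|u\|)$ and $\Omega(u)\le o(\|u\|^2)$. Without switches, $|\phi|$ is bounded below on every $K$. So the variation of $u/\|u\|$ on $K$ would tend to zero, and its weak limit would be critical. The last step in the proof of Lemma 2 then gives a contradiction.

We have $p\cdot Lu=-X$. The component of $F$ orthogonal to $p$ has squared length at most $|F|^2\alpha^2/|p|^2\le Crg$. Equation (5) therefore gives $|Lu|^2\le C(X^2+rg+\theta^2+r^4)$.

It follows that, for a large constant $C_1$ and a small enough neighborhood of $\bar s$,
$$\mathcal L:=\mathcal L_0+C_1(X^2+\theta^2)\ge cr^2 .$$
Shrink the neighborhood so that $C_1X$ and $C_1\theta$ are at most $1/2$. Equations (C1) and (C4) then give $\partial_\tau\mathcal L\le-2\mathcal L+C\mathcal E$.

Since $u$ is Lipschitz with constant $2$, we have $\|u\|_\infty\le C\|u\|^{2/3}$. With $\varrho=\sqrt{\mathcal L}\ge c\theta$, we arrive at
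$$\partial_\tau\varrho\le-\varrho+C\varrho^{5/3}+C\theta,\qquad \partial_\tau\Phi\le-\theta+C\varrho^2,\qquad \partial_\tau X\ge-X.\tag{C5}$$

### 3. The final protocol

At fixed $\theta$, one attempt changes $(\varrho,\Phi,X)$ by $O(1/N)$. By Doob's inequality, the martingale parts vanish on bounded intervals of $\tau$ as $N\to\infty$. The stopped processes are tight. Every subsequential limit is Lipschitz and satisfies (C5) almost everywhere up to the limiting stopping time.

The initial value of $\varrho$ is small. Let $y$ solve $y'=-y+2Cy^{5/3}$ with that initial value. Then $y+2C\theta$ is a supersolution of the first inequality, so
$$\varrho(\tau)\le C(e^{-\tau}+\theta).$$
For $\tau\ge\log(1/\theta)$, the second inequality gives $\partial_\tau\Phi\le-\theta/2$. Hence the tolerance is reached within a bounded time, with probability tending to one. This includes the possibility of a local minimum, where the drift inequalities remain valid with $s^+=s$.

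At the stopping time, $\Phi=0$ in the limit, so $\mathcal L\ge0$ implies $X\le3\theta$. The third inequality gives $X\ge\kappa e^{-\tau}$. Thus $e^{-\tau}\le3\theta/\kappa$ and $\|u\|\le C\theta/\kappa$. The output therefore satisfies $d(s,\bar s)\le C(\theta/\kappa)^{2/3}$ with probability tending to one.

Its mean $\bar m$ obeys the same bound up to $o(1)$. Since $\bar s$ has bounded variation,
$$q_N^{\rm SD}=1-\int\bar m^2\le q_c-2\int\bar s\,(\bar m-\bar s)\le q_c+C\,d(\bar m,\bar s).\qquad∎$$

## Appendix D: Verification of nondegeneracy

We prove Theorem 4, working in physical time. Let $\bar p(t)$ be the vector $p$ transported by the flow of $\bar s$. The quantity $\bar p\cdot(A_0+\bar sA_1)\bar n$ is constant along the protocols below, and we normalize it to $1$. After rescaling time and $p$, this becomes $p\cdot\nu=1$. Under this rescaling $\phi$ is unchanged and $R$ is multiplied by $T_{\rm QSL}^2$.

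### 1. Single qubit

The equations of motion are $\dot x=-y$, $\dot y=x-bsz$ and $\dot z=bsy$.

*(H1).* Let $\zeta(t)=\int_0^t|y|$. A protocol that reaches the target has $\zeta(T)\ge2x_0$. While $\zeta\le x_0$, we have $x\ge x_0-\zeta$ and $|z|\ge(z_0-b\zeta)_+$. Therefore
$$\dot\zeta\le Y(\zeta):=\big[1-(x_0-\zeta)^2-(z_0-b\zeta)_+^2\big]^{1/2}.$$
The same estimate holds backward from the target, so $T\ge2\int_0^{x_0}d\zeta/Y$.

Equality requires $\zeta(T)=2x_0$, no waiting at the endpoints, and equality in all these estimates. This determines the trajectory and hence $s=\dot z/(by)$. Equality is attained by $\bar s=(-1,0,+1)$ if $bx_0>z_0$, with the middle arc on the equator. It is attained by $\bar s=(-1,+1)$ if $bx_0<z_0$, with the switch at $x=0$.

*(H2) and (H3).* The vector $\ell=\bar n\times\bar p$ obeys the same equation as $\bar n$. We have $\phi=b\ell_x$, $R=b^2\ell_z$ and $\ell_z+b\bar s\ell_x=1$.

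In the singular case, take $\ell=e_z$ on the middle arc. Then $\phi=0$ and $R=b^2$ there. In the regular case, take $\ell=(0,-z/y,1)$ at the switch. Then $\dot\phi=bz/y>0$ there.

Let $\omega^2=1+b^2$, and let $\dot\phi_0$ be the slope at the junction or switch. At time distance $\tau$ from it along a bang arc,
$$\bar s\,\phi=\frac{b^2}{\omega^2}(1-\cos\omega\tau)+\frac{|\dot\phi_0|}{\omega}\sin\omega\tau .$$
Each bang arc covers less than the half of its circle lying in $y\ge0$. So $\omega\tau<\pi$, and this expression is positive. Condition (H3) holds because $D=2$ and $\xi\neq0$.

*(H4).* In the regular case, $Lu=\eta\,\xi(t_1)$ with $t_1$ the switch, so the only critical pair is zero.

In the singular case, write $x=\cos\vartheta$ and $y+iz=e^{i\varphi}\sin\vartheta$. Then
$$\dot\vartheta=\cos\varphi,\qquad \dot\varphi=bs-\cot\vartheta\sin\varphi .$$
On the singular arc $[t_1,t_2]$ we have $\varphi=0$ and $\bar p=\partial_\vartheta$.

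Perturb the control by $\dot u$ on this arc. The first-order change $\varphi_1$ of $\varphi$ solves $\varphi_1=bu-\int_{t_1}^t\varphi_1\cot\vartheta$. The angle $\vartheta(t_2)$ changes only at second order, by $-\frac12\int\varphi_1^2$. The condition $Lu=0$ reads $b\eta=\int_{t_1}^{t_2}\varphi_1\cot\vartheta$, and under it $\Omega=\frac12\int\varphi_1^2$.

This formula extends by density to all critical pairs. It vanishes only if $\varphi_1=0$, which forces $u=0$ and $\eta=0$.

### 2. Systems of arbitrary size

*Choice of a state.* Let $\mathcal P={\rm diag}((-1)^l)$, which commutes with $H_0$ and anticommutes with $H_1$. Put $H_2=[H_1,[H_1,H_0]]$. Its diagonal entries are $\Delta_l=2\sum_{l'}(H_1)_{ll'}^2(E_l-E_{l'})$. Summation by parts gives
$$\sum_l(H_1)_{l,l+1}^2(E_{l+1}-E_l)(\Delta_{l+1}-\Delta_l)=\tfrac12\sum_l\Delta_l^2>0.$$
Choose $l$ for which the summand on the left is positive. The state $\psi=(|l\rangle+i|l+1\rangle)/\sqrt2$ satisfies
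$$\langle\mathcal P\rangle=0,\qquad \langle\mathcal PH_2\rangle/\langle\mathcal PH_0\rangle>0,$$
and is not an eigenvector of $H_1$. Perturb it so that all its components are nonzero, keeping these properties. Let $n$ be its Bloch vector.

*(H2).* For a Hermitian operator $H$, let $A_H$ be its generator on Bloch vectors. Define $\bar p$ at $n$ by
$$\bar p\cdot A_Hn=\langle\{\mathcal P,H\}\rangle/\langle\{\mathcal P,H_0\}\rangle .$$
This is well defined: if $A_Hn=0$, then $\psi$ is an eigenvector of $H$, and the numerator is proportional to $\langle\mathcal P\rangle=0$.

For $s=0$, the operator $e^{iH_0t}H_1e^{-iH_0t}$ anticommutes with $\mathcal P$, so $\phi\equiv0$. At $n$ we have $R=\langle\mathcal PH_2\rangle/\langle\mathcal PH_0\rangle>0$.

Take a short piece of this free trajectory and attach a short bang arc at each end. Since $R_0=0$ at the junctions, $\ddot\phi=R_0+R\bar s$ gives $\operatorname{sgn}\phi=\bar s$ on the bang arcs. Use the endpoints as $n_0$ and $n_*$, and call the total duration $T_0$.

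*(H3).* The gaps are distinct and nonzero. So on any time interval, the operators $e^{iH_0t}H_1e^{-iH_0t}$ span all Hermitian tridiagonal matrices with zero diagonal. This space has real dimension $D$.

If such a matrix has $\psi$ as an eigenvector, its real eigenvalue determines it row by row, because no component of $\psi$ vanishes. The map $H\mapsto A_Hn$ thus has a kernel of dimension at most one on this space. Hence $\xi$ spans $p^\perp$ on the singular arc.

*(H1) and (H4).* For small $T_0$, we have $R\ge c$ and $|A_1\bar n|\ge c$ along the whole trajectory. The constants here do not depend on $T_0$.

Suppose a protocol $s$ reaches $n_*$ at time $T=T_0-\tau$, with $\tau\ge0$. Compare it with $\bar s$ on $[0,T]$. The difference $n_s(T)-\bar n(T)=\bar n(T_0)-\bar n(T)$ has length $O(\tau)$. Its scalar product with $\bar p(T)$ is $\tau+O(\tau^2)$. The expansion (3) gives $|\eta|\le C(\tau+\int|u|)$ and
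$$\tau+O(\tau^2)=-\int|\phi||s-\bar s|-\tfrac12\int Ru^2+O\Big(|u|_1^2+\int|u|^3\Big).$$
Since $|u|\le2T_0$ and $(\int|u|)^2\le T_0\int u^2$, it follows that
$$\tau+c\int u^2\le CT_0\Big(\tau+\int u^2\Big).$$
For small $T_0$, this forces $\tau=0$ and $u=0$, which proves (H1).

Finally, $Lu=0$ implies $|\eta|\le C\int|u|$. Therefore $\Omega(u)\ge(c-CT_0)\int u^2$, which proves (H4). ∎
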